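# Sharp hardness bounds for the minimum constraint removal problem with sparse obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum constraint removal (MCR) problem asks for a path that meets as few obstacles as possible. Hauser proved it NP-hard by reduction from SET-COVER. This paper strengthens that theorem to tight bounds for two sparse classes of instances.

First, suppose that obstacles are pairwise disjoint and each covers at most $r$ vertices. For every fixed $r\ge2$ and $\varepsilon>0$, discrete MCR is NP-hard to approximate within $(1-\varepsilon)r$, even on series-parallel graphs. Greedy search attains the factor $r$.

Second, discrete MCR remains NP-hard when each obstacle is connected and intersects at most one other. This answers a question of Hauser. For connected obstacles that each intersect at most $k$ others, the factor $1+k/L$ is attainable in time $O(N^{L+1}\log N)$ on inputs of size $N$. Under the Strong Exponential Time Hypothesis, no smaller factor is attainable in time $O(N^{L-\delta})$ for any $\delta>0$. For fixed $k$, these instances are solvable exactly in polynomial time on every proper minor-closed graph class. All results concern unit obstacle weights.

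**Keywords:** motion planning, computational complexity, hardness of approximation, graph minors

## 1. Introduction

A planner that cannot reach its goal can still report which obstacles are responsible. Hauser (2014) formalized this task as MCR and proved that its graph version is NP-hard. His hard instances use obstacles that are split into many pieces or that overlap many others. Two questions follow.

- If each obstacle appears in only $r$ places, can an efficient algorithm beat the factor $r$ of greedy search?
- If obstacles are connected and each intersects only a constant number of others, is MCR in P?

The second question is posed in Section 6.5 of Hauser's paper. Eiben and Kanj (2018) list its planar version as open.

Much is known without these restrictions. MCR contains red-blue set cover, so it is NP-hard to approximate within $2^{\log^{1-\varepsilon}N}$ (Carr et al., 2000; Dinur and Safra, 2004). On a graph with vertex set $V$, a factor $O(\sqrt{|V|})$ is attainable (Bandyapadhyay et al., 2020; see also Hassin et al., 2007). Kumar et al. (2021) give polynomial lower bounds under the Dense versus Random conjecture, and a constant-factor algorithm for connected obstacles in the plane.

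The closest hardness results for sparse instances are those of Eiben and Kanj (2018). They prove W[1]-hardness for disjoint obstacles that cover at most two vertices each. They also prove NP-hardness for connected obstacles when few obstacles cover any one point, a condition that still lets one obstacle intersect many others. On the algorithmic side, Korman et al. (2018) give an approximation scheme for similarly sized fat planar regions of bounded ply and bounded pairwise boundary complexity. Chechik et al. (2013) solve the related secluded path problem exactly on undirected, unweighted graphs of bounded degree.

This paper shows that the answer to both questions is no, unless P = NP. Theorem 1 proves that the greedy factor $r$ is optimal. The SET-COVER reduction cannot give more than $1+\ln r$ in this setting. Theorem 2 proves NP-hardness with a single overlap per obstacle, and Theorem 3 gives a continuous version with three overlaps in a three-dimensional box.

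Two algorithms show that Theorem 2 is sharp. Theorem 4 nearly matches its conditional lower bound on running time. Theorem 5 shows that its hard instances cannot be confined to any proper minor-closed class.

## 2. Sparse instances of minimum constraint removal

**Discrete MCR**

**Input.** A connected undirected graph $G=(V,E)$, distinct vertices $s,t$, and a cover $C[v]\subseteq\{1,\dots,n\}$ for each vertex $v$.

**Definition.** Obstacle $a$ occupies the set $O_a=\{v:a\in C[v]\}$. The *cover* of a subgraph or walk is the union of the covers of its vertices. We write $G_S$ for the subgraph induced by $\{v:C[v]\subseteq S\}$.

**Output.** A smallest set $S^\star$ such that $G_{S^\star}$ contains an $s$–$t$ path.

Obstacles that occupy no vertex are discarded. The input size is $N=|V|+|E|+\sum_v|C[v]|$. Paths are simple, and logarithms have base 2.

**Definition.** An instance has *frequency* at most $r$ if $|O_a|\le r$ for all $a$. It has *overlap* at most $k$ if each $O_a$ shares a vertex with at most $k$ other obstacles. Obstacle $a$ is *connected* if $O_a$ induces a connected subgraph.

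Let $\Gamma(a)$ denote the cover of $O_a$. If the overlap is at most $k$, then $|\Gamma(a)|\le k+1$.

## 3. Analysis of disjoint obstacles

Hauser's Lemma 1 bounds the size of the greedy solution by
$$|C[v_0]|+\sum_i|C[v_i]\setminus C[v_{i-1}]|$$
for every $s$–$t$ path $(v_0,v_1,\dots)$. On an optimal path in an instance of frequency at most $r$, this is at most $r|S^\star|$. This section shows that the factor cannot be improved.

### 3.1. The greedy factor is optimal

**Theorem 1.** *For every integer $r\ge2$ and every $0<\varepsilon<1$, it is NP-hard to distinguish $|S^\star|\le M$ from $|S^\star|>(1-\varepsilon)rM$, where $M$ is part of the input. This holds on series-parallel graphs with pairwise disjoint obstacles and frequency at most $r$.*

The reduction starts from LABEL-COVER. An instance consists of a bipartite graph $(X,Y,F)$, alphabets $\Sigma_X,\Sigma_Y$, and a map $\pi_e:\Sigma_X\to\Sigma_Y$ for each edge $e\in F$. A labeling $f$ satisfies $e=xy$ if $\pi_e(f(x))=f(y)$.

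We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998). Given $0<\eta\le1/2$ and a 3-CNF formula of length $\nu$, one can construct a LABEL-COVER instance in time $\nu^{O(\log(1/\eta))}$ with two properties. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most an $\eta$ fraction of the edges.

In our construction the graph enforces the maps $\pi_e$, and obstacles only compare different occurrences of the same variable. A path could make one side of every edge consistent. To dilute this saving we replace edges by long chains, using the multilayered construction of Dinur et al. (2005).

*Proof of Theorem 1.* Set
$$\ell=\lceil8/\varepsilon\rceil,\qquad \theta=\frac{\varepsilon}{4r},\qquad \eta=\frac{\theta^2}{(\ell+1)^2}.$$

**Chains.** A *chain* is a tuple $\mathbf e=(e_1,\dots,e_\ell)\in F^\ell$, where $e_i=x_iy_i$. A *position* is a pair $(\mathbf e,j)$ with $0\le j\le\ell$. It is an occurrence of the *variable*
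$$z_j(\mathbf e)=(y_1,\dots,y_j,x_{j+1},\dots,x_\ell),$$
whose alphabet is $\Sigma_j=\Sigma_Y^j\times\Sigma_X^{\ell-j}$. Let $d_z$ be the number of occurrences of $z$, and number them $0,\dots,d_z-1$.

**Tests.** Fix the least prime $p>\max(r,|F|^\ell)$. A *test* of $z$ is a tuple $\tau=(z,c,\alpha,\beta)$ with $1\le c\le d_z$ and $0\le\alpha,\beta<p$. For $i=1,\dots,r$, its $i$th *member* is the occurrence of $z$ numbered
$$\big((\alpha+i\beta)\bmod p\big)\bmod d_z .$$
Let $M=p^2\sum_z d_z$ be the number of tests. A uniformly random test has two properties.

- (a) Conditioned on $z$, its members are pairwise independent, and each equals any given occurrence with probability at most $2/d_z$.
- (b) Each member equals any given position with probability at most $2/\sum_z d_z$, which is twice the uniform probability.

Property (a) holds because the residues $\alpha+i\beta$ are uniform and pairwise independent, and $p\ge d_z$. Property (b) follows because $z$ is drawn with probability proportional to $d_z$.

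**The graph.** There is an obstacle $(\tau,a)$ for each test $\tau$ and each label $a$ of its variable.

For each chain $\mathbf e$, form a forest on the nodes $(j,a)$ with $a\in\Sigma_j$. The parent of $(j-1,a)$ is $(j,a')$, where $a'$ is obtained by applying $\pi_{e_j}$ to coordinate $j$ of $a$. Keep only the level-0 nodes and their ancestors. Join an uncovered entry vertex to all level-0 nodes, and an uncovered exit vertex to all level-$\ell$ nodes.

Next replace each node $(j,a)$ by a path, attaching its incoming edges to the first vertex and its outgoing edge to the last. The first vertex is uncovered. For each pair $(\tau,i)$ such that the $i$th member of $\tau$ is $(\mathbf e,j)$, the path has one further vertex, with cover $\{(\tau,a)\}$.

Finally, connect the resulting blocks in series from $s$ to $t$.

The graph is series-parallel, because the network from an entry to the end of a node is the parallel composition of its children's networks followed by a path. Each vertex lies in at most one obstacle. Obstacle $(\tau,a)$ occupies at most one vertex for each $i$, so the frequency is at most $r$. The construction takes time $\nu^{O_\varepsilon(\log r)}$.

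An $s$–$t$ path follows exactly one leaf-to-root route in each block. It therefore gives each position a label $a_j(\mathbf e)$. The size of its cover is
$$\sum_\tau\big(\text{number of distinct labels on the members of }\tau\big).\tag{1}$$

**Completeness.** Suppose that $f$ satisfies every edge. Label each position by applying $f$ to the coordinates of its variable. These labels form a leaf-to-root route in every block. All members of a test agree, so (1) equals $M$.

**Soundness.** Suppose that every labeling satisfies at most an $\eta$ fraction of the edges, and fix an $s$–$t$ path. Call a label *popular* for $z$ if at least $\theta d_z$ occurrences of $z$ receive it. Call a position popular if its label is popular for its variable. Each variable has at most $1/\theta$ popular labels.

Fix $i<j$. We claim that positions $i$ and $j$ are both popular in at most an $\eta/\theta^2$ fraction of the chains.

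Independently for each $z$, choose a uniformly random popular label $g(z)$, or an arbitrary label if none is popular. Consider the event that $\pi_{e_j}$ maps coordinate $j$ of $g(z_i(\mathbf e))$ to coordinate $j$ of $g(z_j(\mathbf e))$. If both positions of $\mathbf e$ are popular, this event has probability at least $\theta^2$ over $g$.

Now fix $g$ and all edges of $\mathbf e$ except $e_j$. Then $z_i(\mathbf e)$ depends only on $x_j$, and $z_j(\mathbf e)$ only on $y_j$. The two coordinates define a labeling of the LABEL-COVER instance, so the event has probability at most $\eta$ over $e_j$. This proves the claim.

Every integer $b\ge0$ satisfies $b\le1+\binom b2$. The average number of popular positions in a chain is therefore at most
$$1+\binom{\ell+1}{2}\frac{\eta}{\theta^2}\le2 .$$
By (b), a given member of a random test is popular with probability at most $4/(\ell+1)<\varepsilon/2$. Conditioned on its being any particular unpopular position, (a) shows that each other member has the same label with probability at most $2\theta$.

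The member's label is thus unique within the test with probability greater than $1-\varepsilon/2-2r\theta=1-\varepsilon$. Summing over members and tests shows that (1) exceeds $(1-\varepsilon)rM$. □

### 3.2. Growing frequency

The same bound holds for much larger $r$ under a stronger assumption.

**Corollary 1.** *Fix $\varepsilon,\delta\in(0,1)$ and let $r=\lfloor2^{(\log|V|)^{1-\delta}}\rfloor$. Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm attains the factor $(1-\varepsilon)r$ for disjoint obstacles of frequency at most $r$.*

*Proof.* The reduction produces at most $\nu^{c\log r}$ vertices, where $c$ depends only on $\varepsilon$. Choose a target number of vertices with $\log|V|=\lceil(c\log\nu)^{1/\delta}\rceil$, and run the reduction with the corresponding $r$. The result has at most $|V|$ vertices. Pad it to exactly $|V|$ with uncovered vertices in series. The total time is quasi-polynomial in $\nu$. □

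## 4. Analysis and algorithms for connected obstacles

If connected obstacles are pairwise disjoint, MCR is a shortest path problem after each obstacle is contracted. This section shows that hardness begins as soon as any overlap is allowed.

### 4.1. One overlap per obstacle is NP-hard

The Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi (2001) implies that, for every $\delta>0$, satisfiability of a CNF formula $\varphi$ with $\nu$ variables cannot be decided in time $2^{(1-\delta)\nu}|\varphi|^{O(1)}$.

**Theorem 2.** *The following hold for discrete MCR with connected obstacles, even on graphs of maximum degree 3.*

1. *The decision problem is NP-complete for overlap at most 1.*
2. *Assume SETH, and fix integers $k\ge1$, $L\ge2$ and a real $\delta>0$. For overlap at most $k$, no algorithm running in time $O(N^{L-\delta})$ attains a factor smaller than $1+k/L$.*

Both statements follow from one construction. It groups variables as in Pătraşcu and Williams (2010), and creates a gap by hashing, in the spirit of Marx (2013) and Lin (2019). Eiben and Kanj (2018) connect obstacles through one vertex covered by all of them. Here each obstacle receives a private connector, and a layered layout prevents these cheap connectors from being useful shortcuts.

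**Lemma 1.** *Fix $k\ge1$. From a CNF formula $\varphi$ with $\nu\ge k$ variables and an integer $1\le L\le\nu$, one can construct in time $2^{\nu/L}|\varphi|^{O(k)}$ an instance with connected obstacles and overlap at most $k$. If $\varphi$ is satisfiable, then $|S^\star|=L$. Otherwise $|S^\star|\ge L+k$.*

*Proof.* Split the variables into $L$ nonempty groups of size at most $\lceil\nu/L\rceil$. Let $A_i$ be the set of assignments to group $i$. There is an obstacle $(i,a)$ for each $a\in A_i$.

Every uncovered vertex belongs to one of the *columns* $0,\dots,L$. A *gate* of layer $i$ with label $a$ is a new vertex with cover $\{(i,a)\}$, adjacent to one vertex of column $i-1$ and one of column $i$. A *plain lane* consists of vertices $q_0,\dots,q_L$, one per column, with a gate of every label in $A_i$ between $q_{i-1}$ and $q_i$.

For a clause $c$ and a partial assignment $\gamma$, define a two-terminal gadget as follows.

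- Column $i$ contains vertices $p_{i,0}$ and $p_{i,1}$.
- For each $a\in A_i$ consistent with $\gamma$ and each $\sigma\in\{0,1\}$, a gate labeled $a$ joins $p_{i-1,\sigma}$ to $p_{i,\sigma'}$. Here $\sigma'=1$ exactly when $\sigma=1$ or $a$ satisfies $c$.
- A plain lane is attached by identifying $q_L$ with $p_{L,1}$.

The terminals are $p_{0,0}$ and $q_0$, both in column 0. Any path between them within the gadget uses a gate joining some $p_{i-1,0}$ to $p_{i,1}$. That gate's label is consistent with $\gamma$ and satisfies $c$. Conversely, a full assignment that extends $\gamma$ and satisfies $c$ gives a path using only its own $L$ labels.

For each set $J$ of $k-1$ variables and each $\gamma\in\{0,1\}^J$, connect the gadgets of all clauses in series. Connect these $2^{k-1}$ branches in parallel to form the *block* of $J$. Connect all blocks in series starting at $s$, and append a plain lane ending at $t$ in column $L$.

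Finally, add a *hub* for each $(i,a)$, adjacent to all gates of layer $i$ labeled $a$. Its cover consists of $(i,a)$ and $k$ new obstacles that occupy only this hub. Every obstacle is now connected and intersects exactly $k$ others.

The gates of any one layer separate $s$ from $t$, even with the hubs present. Every $s$–$t$ path therefore meets a nonempty set $B_i\subseteq A_i$ of labels in each layer, so $|S^\star|\ge L$. A satisfying assignment attains $L$ by taking, in each block, the branch given by its restriction to $J$.

Now suppose that some path has a cover of size less than $L+k$. It uses no hub, and
$$\sum_i(|B_i|-1)\le k-1.$$
The members of $B_i$ can be distinguished from one another by at most $|B_i|-1$ variables: repeatedly add a variable that splits a class of members not yet distinguished. Hence some set $J$ of $k-1$ variables distinguishes the members of every $B_i$.

The path crosses the block of $J$ along one branch $\gamma$. Each $B_i$ has at most one member consistent with $\gamma$. Since the path crosses every clause gadget of that branch, these members together satisfy every clause. Thus $\varphi$ is satisfiable. □

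*Proof of Theorem 2.* The decision problem is in NP, with a path as certificate. Statement 1 is Lemma 1 with $k=1$ and $L=\nu$.

For Statement 2, the instance has size $N\le2^{\nu/L}|\varphi|^{O(1)}$. An algorithm of the stated kind would decide satisfiability in time $2^{(1-\delta/L)\nu}|\varphi|^{O(1)}$, where we may assume $\delta\le1$.

To obtain maximum degree 3, replace each vertex by a path of vertices with the same cover, one for each incident edge. This preserves connectivity, overlap and the optimum. For fixed $k$ it increases the size by a constant factor. □

### 4.2. Hardness in a three-dimensional box

The construction also applies to continuous MCR, in which obstacles are open subsets of a configuration space. No immovable walls are needed.

**Theorem 3.** *Continuous MCR in a three-dimensional box is NP-hard when each obstacle is connected and intersects at most three others. The obstacles can be taken to be relatively open slabs with finitely many line segments deleted.*

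*Proof.* Take the graph of Lemma 1 with $k=1$ and $L=\nu$, and omit the hubs. Its labels are 0 and 1. Let the configuration space be $[0,6\nu]\times[0,1]^2$.

Place the vertices of column $i$ at distinct rational points of the line $\{x=6i,\ z=1/2\}$. Place the gates of layer $i$ at distinct rational points of the line $\{x=6i-3,\ y=1/2\}$. Draw edges as straight segments. Consecutive lines are skew, so segments meet only at common endpoints.

Let $Z$ be the union of all segments, and let $Z_{i,a}$ be the union of those incident to gates of layer $i$ with label $a$. Write $\langle u,v\rangle$ for the part of the box with $u<x<v$. The obstacles are
$$O_{i,a}=\langle6i-5,\,6i-1\rangle\setminus Z_{i,1-a}\qquad(1\le i\le\nu,\ a\in\{0,1\}),$$
together with the removable *walls*
$$\langle6i-2,\,6i+\tfrac12\rangle\setminus Z,\qquad \langle6i-\tfrac12,\,6i+2\rangle\setminus Z\qquad(0\le i\le\nu).$$
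Deleting finitely many segments does not disconnect a slab. The $x$-intervals show that each obstacle intersects at most three others.

The plane $x=6i-3$ is covered within the box by $O_{i,0}\cup O_{i,1}$. So every path from $s$ to $t$ meets at least $\nu$ obstacles. A path that meets exactly $\nu$ meets one obstacle of each pair and no wall.

Every point outside $Z$ lies in a wall or in both obstacles of some pair, so such a path stays in $Z$. A gate of layer $i$ labeled $a$ lies in $O_{i,a}$, and its two segments meet no other obstacle. The continuous optimum is therefore $\nu$ exactly when the discrete optimum is $\nu$. □

### 4.3. Approximate search algorithm

The lower bound of Theorem 2 is nearly attained by a search that pays for a few obstacles at a time.

**Theorem 4.** *For every fixed integer $L\ge1$, discrete MCR with connected obstacles and overlap at most $k$ can be approximated within $1+k/L$ in time $O(N^{L+1}\log N)$.*

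*Proof.* Call a set $D$ *admissible* if $D=T$ or $D=T\cup\Gamma(a)$, where $|T|\le L-1$ and $a$ is an obstacle. There are $O(N^L)$ admissible sets. A *move* is a pair $(D,K)$ in which $D$ is admissible and $K$ is a component of $G_D$. Its cost is $|D|$.

The algorithm finds a cheapest sequence of moves whose first component contains $s$, whose last contains $t$, and whose consecutive components are joined by an edge. It returns the union of their sets $D$, which is feasible.

To find this sequence, create nodes $v^-,v^+$ for each vertex and a node for each move. For $v\in K$, add arcs $v^-\to(D,K)$ of cost $|D|$ and $(D,K)\to v^+$ of cost 0. For each edge $uv$, add arcs $u^+\to v^-$ and $v^+\to u^-$ of cost 0. This graph has size $O(N^{L+1})$, and Dijkstra's algorithm finds a shortest path from $s^-$ to $t^+$.

To bound the cost, divide an optimal path $P$ into phases, starting at $s$. Suppose that a phase starts at $u$. If the rest of $P$ meets fewer than $L$ obstacles, one move covers it at exactly that cost.

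Otherwise, let $U$ be the cover of the shortest subpath starting at $u$ that meets at least $L$ obstacles. Let $v$ be the last vertex of $P$ lying in an obstacle of $U$, and let $a\in U$ be such an obstacle.

The vertices from $u$ up to, but excluding, the first visit to $O_a$ have a cover $T$ with $|T|\le L-1$. Since $O_a$ is connected, $u$ and $v$ lie in one component of $G_{T\cup\Gamma(a)}$. This move costs at most
$$L+k\le(1+k/L)|U|.$$
If $v\ne t$, start the next phase at the successor of $v$.

No obstacle of $U$ occurs after $v$. Different phases are therefore charged to disjoint subsets of $S^\star$, and the total cost is at most $(1+k/L)|S^\star|$. □

For $k\ge1$ and $0<\varepsilon<1/2$, Theorems 2 and 4 show that under SETH the best running-time exponent for the factor $1+\varepsilon$ lies between $\lceil k/\varepsilon\rceil-1$ and $\lceil k/\varepsilon\rceil+1$.

### 4.4. Exact search when a minor is excluded

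Theorem 1 holds on series-parallel graphs. Theorem 2 admits no comparable strengthening unless P = NP.

**Theorem 5.** *For every fixed $k$ and every proper minor-closed class of graphs, discrete MCR with connected obstacles and overlap at most $k$ is solvable in polynomial time on that class.*

The proof shows that an optimal path can be cut into pieces whose dependencies have bounded treewidth. Its first step extends the shortcut argument used by Chechik et al. (2013) for secluded paths.

Assume $k\ge1$, and choose $h\ge2$ such that the class excludes $K_{h,h}$ as a minor. Put $L=h(k+1)^3$ and fix an optimal set $S$. A *piece* is a walk in $G_S$ whose cover has size at most $L$. Every edge of $G_S$ is a piece.

Choose an $s$–$t$ walk that is a concatenation of the fewest possible pieces $Q_1,\dots,Q_m$. Let $Q_j$ run from $u_{j-1}$ to $u_j$ and have cover $T_j$. Write $T(A)=\bigcup_{j\in A}T_j$. Minimality gives
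$$|T_j\cup T_{j+1}|>L\qquad(1\le j<m).\tag{2}$$
In particular, every $T_j$ is nonempty when $m\ge2$. Let $H$ be the graph on $\{1,\dots,m\}$ in which two indices are adjacent if they are consecutive or their covers intersect.

**Lemma 2.** *Every ball $A$ of radius $\rho$ in $H$ satisfies $|T(A)|\le(2\rho+3)(L+k)$.*

*Proof.* Let $p$ and $q$ be the least and greatest indices in the concentric ball of radius $\rho+1$. No piece with index outside $[p,q]$ meets an obstacle of $T(A)$.

There is a $p$–$q$ path in $H$ with at most $2\rho+3$ nodes. Take the corresponding pieces. For each edge of this path that joins nonconsecutive indices, also take $O_a$ for a shared obstacle $a$.

The union is connected, contains $u_{p-1}$ and $u_q$, and has a cover of size at most $(2\rho+3)(L+k)$. Using it in place of $Q_p,\dots,Q_q$ gives a solution of size at most $|S|-|T(A)|+(2\rho+3)(L+k)$. The claim follows from the optimality of $S$. □

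**Lemma 3.** *Each obstacle belongs to at most $\Delta=1+5h\,(7k(L+k))^h$ of the sets $T_j$.*

*Proof.* Fix an obstacle, and list the indices $j<m$ whose sets $T_j$ contain it. Let $I$ consist of every fifth index in this list, starting with the first. It suffices to prove $|I|\le h(7k(L+k))^h$.

For $j\in I$, put $R_j=Q_j\cup Q_{j+1}$. All pieces involved lie in a ball of radius 2. By Lemma 2 they meet at most $7(L+k)$ obstacles in total.

In the intersection graph of the obstacles, a ball of radius 3 has at most $(k+1)^3$ members. By (2), we can choose obstacles $a_1,\dots,a_h$ in the cover of $R_j$ at pairwise distance at least 4. There are at most $(7(L+k))^h$ possible tuples. We show that each is chosen by at most $hk^h$ indices.

Fix a tuple chosen by at least two indices. For each such index $j$ and each $i$, choose a component $K_{j,i}$ of $G_S\cap G[O_{a_i}]$ that meets $R_j$. The graph
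$$R_j^+=R_j\cup K_{j,1}\cup\dots\cup K_{j,h}$$
is connected. Any walk within $K_{j,i}$ is a piece, so every vertex of $R_j^+$ is within three pieces of both $u_{j-1}$ and $u_{j+1}$.

These graphs are pairwise disjoint. Indeed, if $R_j^+$ met $R_{j'}^+$ with $j<j'$, then six pieces could replace $Q_j,\dots,Q_{j'+1}$, which are at least seven pieces.

It follows that $K_{j,i}$ does not contain all of $O_{a_i}$. Since $O_{a_i}$ is connected, it has a vertex outside $K_{j,i}$ that is adjacent to $K_{j,i}$. This vertex is outside $G_S$, so it lies in an obstacle $b_{j,i}\in\Gamma(a_i)\setminus S$.

There are at most $k^h$ possible tuples $(b_{j,1},\dots,b_{j,h})$. The obstacles in one tuple are connected and disjoint from $G_S$. They are also pairwise disjoint, because the $a_i$ are at distance at least 4. If $h$ indices had the same tuple, these obstacles and the corresponding graphs $R_j^+$ would form a $K_{h,h}$ minor. □

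*Proof of Theorem 5.* By Lemmas 2 and 3, every ball of radius $\rho\ge1$ in $H$ has at most $c\rho$ nodes, where $c=5\Delta(L+k)$. Campbell et al. (2023, Theorem 1) prove that a graph with this property has treewidth at most $49c^2+30c$. Also, $H$ has maximum degree less than $c$.

Take a rooted tree decomposition of at most that width. By duplicating bags, we may assume that it is binary and that each node of $H$ is assigned to its own leaf bag containing it. Call the set of nodes assigned within a rooted subtree a *cluster*. Every edge leaving a cluster has an endpoint in the root bag of its subtree. Hence at most $w=c(49c^2+30c+1)$ edges leave any cluster.

The algorithm does not know $H$. It instead combines all partial solutions with small boundaries, in the manner of Dreyfus and Wagner (1971).

Say that an obstacle set $D$ *joins* a vertex set $X$ if $X\subseteq V(G_D)$ and every component of $G_D$ contains an even number of vertices of $X$. This property is preserved by enlarging $D$. If $D$ joins $X_1$ and $X_2$, it joins their symmetric difference $X_1\oplus X_2$.

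Maintain a value $f(X,B)$ for each vertex set $X$ and obstacle set $B$, both of size at most $2Lw+2$. Initialize it to 0 if $B$ joins $X$, and to $\infty$ otherwise. Whenever $X=X_1\oplus X_2$, allow the update
$$f(X,B)\leftarrow\min\{f(X,B),\ f(X_1,B')+f(X_2,B')+|B'\setminus B|\}.\tag{3}$$
Treat values above $n$ as $\infty$, and apply updates until nothing changes. There are polynomially many entries, and each decreases at most $n+1$ times. The running time is therefore polynomial.

With each finite entry we store a set $D$ such that $|D|\le f(X,B)$ and $B\cup D$ joins $X$. Update (3) maintains this by taking $D=D_1\cup D_2\cup(B'\setminus B)$. Thus the set stored for $(\{s,t\},\emptyset)$ is feasible.

It remains to show that this set is optimal. Taking $X_2=\emptyset$ in (3) shows that the final table satisfies
$$f(X,B)\le f(X,B')+|B'\setminus B|.\tag{4}$$
For a cluster $A$, define
$$X_A=\bigoplus_{j\in A}\big(\{u_{j-1}\}\oplus\{u_j\}\big),\qquad B_A=T(A)\cap T(\{1,\dots,m\}\setminus A).$$
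Since at most $w$ edges leave $A$, we have $|X_A|\le w+2$ and $|B_A|\le Lw$. We prove by induction that
$$f(X_A,B_A)\le|T(A)\setminus B_A|.$$

If $A=\{j\}$, then $T_j$ joins $X_A$, and the bound follows from (4). Otherwise, let $A$ split into nonempty clusters $A_1,A_2$, and put $B'=B_{A_1}\cup B_{A_2}$. By (4) and induction,
$$f(X_{A_i},B')\le|T(A_i)\setminus B_{A_i}|\qquad(i=1,2).$$
The sets $T(A_1)\setminus B_{A_1}$, $T(A_2)\setminus B_{A_2}$ and $B'\setminus B_A$ are disjoint subsets of $T(A)\setminus B_A$. Update (3) now gives the bound for $A$.

At the root, $X_A=\{s,t\}$ and $B_A=\emptyset$. Hence $f(\{s,t\},\emptyset)\le|S|$. □

## 5. Extensions and open problems

### 5.1. Obstacles with several components

The two forms of sparsity can be combined.

**Corollary 2.** *Fix $r\ge2$ and $k\ge0$. Suppose that each obstacle has at most $r$ connected components and the overlap is at most $k$. Then every constant factor greater than $r$ is attainable in polynomial time, and attaining any constant factor less than $r$ is NP-hard.*

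*Proof.* The lower bound is Theorem 1. For the upper bound, treat each component as a separate obstacle. The new instance has connected obstacles, overlap at most $rk$, and optimum at most $r|S^\star|$. Apply Theorem 4 with $L$ sufficiently large, and return the obstacles whose components were selected. □

### 5.2. Open questions

The proofs of Theorems 4 and 5 use unit weights, since a shortcut through an obstacle must have bounded cost. None of the results addresses Hauser's other question, on obstacles of a fixed shape. Two further questions remain.

1. In Corollary 2 with $k\ge1$, is the factor $r$ itself attainable?
2. In Theorem 5, can the degree of the polynomial be made independent of $k$ for every proper minor-closed class?

## 6. Conclusion

MCR stays hard when obstacles interact very little. For disjoint obstacles of frequency $r\ge2$, the greedy factor $r$ is optimal unless P = NP. For connected obstacles, one overlap each already makes the problem NP-hard. With connected obstacles of bounded overlap, the time needed for a given accuracy is nearly determined under SETH, and excluding any fixed minor makes exact solution polynomial.
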